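# Exact Asymptotic Risk of Nuclear Norm Regression under General Design: Fixed Rank, Gaussian Errors and Penalties above the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the prediction risk of the nuclear (Ky Fan) norm penalized least squares estimate in the multivariate linear model, with no condition on the eigenvalues of the design. We assume that the errors are independent $\mathcal N(0,\sigma^2)$, that the coefficient matrix has fixed rank $r$, and that the penalty exceeds the noise level by a fixed factor. The number $q$ of responses must grow faster than the logarithms of the sample size and of the signal-to-noise ratio. The risk is then given by an explicit max–min problem in three $r\times r$ matrices, up to an error of smaller order than the risk plus $\sigma^2q$. For few responses we give a finite sample complement. For every design, coefficient matrix and penalty, the fit is within $\sigma^2q(q+1)/2$, in expected squared distance, of a ridge fit with a nonrandom ridge matrix. Nonparametric factor models are also treated.

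Key words: nuclear norm, exact risk, correlated predictors, random matrices, multivariate ridge regression.

## 1 Introduction

Many prediction problems involve a large number of responses that depend on the predictors through a few common factors. With $n$ observations on $q$ responses and $p$ predictors, the model is
$$Y=XB+E, \tag{1}$$
where $X$ is a fixed nonzero $n\times p$ matrix and the $p\times q$ matrix $B$ has low rank. Yuan, Ekici, Lu and Monteiro (2007) proposed to select the factors and estimate the coefficients in one step. In Lagrange form, their estimate is
$$\widehat B=\arg\min_{\tilde B}\left\{\tfrac12\|Y-X\tilde B\|^2+\lambda\|\tilde B\|_*\right\},\qquad \lambda>0. \tag{2}$$
Here $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ denote the Frobenius, nuclear and operator norms. The method was intended for highly correlated predictors. Its original analysis, however, was confined to orthogonal designs, where (2) soft thresholds the singular values of the least squares estimate.

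Upper bounds on the loss $\|X(\widehat B-B)\|^2$ have since been developed by many authors (Bunea, She and Wegkamp, 2011; Koltchinskii, Lounici and Tsybakov, 2011; Negahban and Wainwright, 2011). For $B$ of rank $r$ and $\lambda$ a suitable multiple of the noise level, Giraud (2011) gives a bound of order $\kappa\sigma^2r\{q+\operatorname{rank}(X)\}$, where $\kappa$ is the ratio of the extreme nonzero eigenvalues of $X'X$. Such bounds do not identify the risk, and they say little when the predictors are highly correlated.

Exact results are known in more special situations. Under orthogonal design they follow from the theory of spiked random matrices (Benaych-Georges and Nadakuditi, 2012; Shabalin and Nobel, 2013; Gavish and Donoho, 2014). That approach needs the estimate to share its singular vectors with an observed matrix, which fails for general $X$. Oymak and Hassibi (2016) treat convex denoising in the limit of vanishing noise. Another line of work requires Gaussian random predictors (Bayati and Montanari, 2012), and the recent matrix version of Ghane, Malik and Hassibi (2027) keeps the number of responses fixed. For arbitrary designs the loss is known to concentrate (Chatterjee, 2014; van de Geer and Wainwright, 2017), but around a value defined through an expected supremum that is left unevaluated.

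In this paper we evaluate the loss for a general fixed design, when the errors are Gaussian, the rank is fixed, $q$ is large and $\lambda$ is above the noise level. The design may be singular, may have isolated large eigenvalues, and may have any condition number. No proportionality among $n$, $p$ and $q$ is needed. The main observation is that the factored form of (2) becomes strongly convex once two $r\times r$ matrices are held fixed. Lagrange duality then leaves the noise in a resolvent that stays away from its spectrum.

We state the risk formula in Section 2 and compare it with the known answer for orthogonal design in Section 3. It is proved in Section 4, apart from one random matrix computation that is deferred to the Appendix. Section 5 gives a finite sample result suited to few responses. Section 6 applies both results to nonparametric factor models, and Section 7 lists what remains open.

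## 2 The Risk Formula

Let $a_1\ge\dots\ge a_k>0$ be the nonzero eigenvalues of $XX'$, with orthonormal eigenvectors $u_1,\dots,u_k$. Suppose that $\operatorname{rank}(B)\le r<q$, and choose a $q\times r$ matrix $V_0$ with orthonormal columns such that $B=BV_0V_0'$. Write
$$\theta_i=V_0'B'X'u_i\in R^r,\qquad m=q-r.$$
The noise level $\lambda_0$ is defined by
$$\lambda_0^2=\sigma^2\min_{0<w<1/a_1}\left\{\frac mw+\sum_{i=1}^k\frac{a_i}{1-wa_i}\right\}, \tag{3}$$
and the minimizer is denoted by $w_0$. Elementary bounds give
$$ma_1+\sum_i a_i\le\lambda_0^2/\sigma^2\le(\sqrt{ma_1}+\|X\|)^2. \tag{4}$$

For $s>0$ and $r\times r$ matrices $P,T,C$, the last two symmetric, put $M_i=(a_i^{-1}I+sT-C)^{-1}$ and
$$G_s(P,T,C)=\sum_{i=1}^k\operatorname{tr}\{M_i(s^2P'\theta_i\theta_i'P+\sigma^2T)\}+\sigma^2m\operatorname{tr}\{C^{-1}(T-P'P)\}-\lambda^2\operatorname{tr}T.$$
Define
$$\psi(s)=\sup_{P'P\preceq T}\ \inf_{0\prec C\prec a_1^{-1}I+sT}G_s(P,T,C)-s\|XB\|^2. \tag{5}$$

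Since $G_s$ is jointly convex in $(s,C)$, the function $\psi$ is convex. Taking $P=T=0$ gives $\psi(s)\ge-s\|XB\|^2$. Taking $C=w_0I$ gives $G_s\le s\|XB\|^2-(\lambda^2-\lambda_0^2)\operatorname{tr}T$, so $\psi\le0$ when $\lambda\ge\lambda_0$. Hence $\psi$ is finite and nonincreasing. Let
$$\rho=-\psi'(1)\ge 0,$$
where any subgradient may be used if $\psi$ has a corner at 1.

**Theorem 1** *Fix $r\ge1$ and $\delta>0$. Consider any sequence of models (1) in which the errors are independent $\mathcal N(0,\sigma^2)$ and*
$$\operatorname{rank}(B)\le r,\qquad\lambda\ge(1+\delta)\lambda_0,\qquad q\to\infty,\qquad\log(k+\|XB\|/\sigma)=o(q).$$
*Then*
$$\|X(\widehat B-B)\|^2=\rho+o_p(\rho+\sigma^2q),\qquad \mathbb E\|X(\widehat B-B)\|^2=\rho+o(\rho+\sigma^2q).$$
*If in addition $\|XB\|^2/(\sigma^2q)$ is bounded away from zero, then the ratios of the loss and of the risk to $\rho$ tend to one, the former in probability.*

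Suppose that the supremum in (5) at $s=1$ is attained at $(P,T)$, and the corresponding infimum at $C$. By joint convexity, differentiating $G_s$ in $s$ gives a subgradient, so we may take
$$\rho=\sum_{i=1}^k\Big[\|\theta_i-PM_iP'\theta_i\|^2+\theta_i'PM_i(T-P'P)M_iP'\theta_i+\sigma^2\operatorname{tr}\{(M_iT)^2\}\Big]. \tag{6}$$
In the proof, $T$ arises as the Gram matrix of the factor loadings and $P$ as their component in the span of $V_0$. The three terms of (6) can thus be read as shrinkage bias, leakage of signal into the $m$ directions that contain only noise, and variance.

## 3 Orthogonal Design

To see how (5) works, take $X'X=I_p$, $\sigma=1$ and $r=1$, and write $\theta=\|XB\|$. Then $\lambda_0=\sqrt p+\sqrt m$. With $P^2=xT$, the infimum over $C$ equals
$$\frac{T}{1+sT}\left\{\sqrt{xs^2\theta^2+p}+\sqrt{m(1-x)}\right\}^2-\lambda^2T.$$
The maximum over $x\in[0,1]$ of the expression in braces is $y(s\theta)$, where
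$$y(\theta)=\begin{cases}\sqrt{(\theta^2+p)(\theta^2+m)}/\theta,&\theta^4>pm,\\ \sqrt p+\sqrt m,&\text{otherwise}.\end{cases}$$
Maximizing over $T$ gives $\psi(s)=\{y(s\theta)-\lambda\}_+^2/s-s\theta^2$. With $y=y(\theta)$, we obtain
$$\rho=\theta^2+(y-\lambda)_+^2-2(y-\lambda)_+\frac{\theta^4-pm}{\theta^2y}.$$
This is the known asymptotic loss of singular value soft thresholding (Shabalin and Nobel, 2013; Gavish and Donoho, 2014).

## 4 General Design

We now prove Theorem 1. The part of $Y$ orthogonal to the column space of $X$ plays no role in (2). Projecting the columns of $\tilde B$ on the row space of $X$ does not increase its nuclear norm. After rotation and scaling we may therefore assume that
$$\sigma=1,\qquad X=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_k}),\qquad XB=(\Theta,0),\qquad E=(E_1,E_2).$$
Here $\Theta$ has rows $\theta_i'$, and the two blocks have $r$ and $m$ columns. We also assume $\delta\le1$.

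Constants in $O(\cdot)$ depend only on $r$ and $\delta$. An event is called *very likely* if it fails with probability at most $c_1e^{-c_2m}$, where $c_1,c_2>0$ depend only on $r$, $\delta$ and any fixed accuracy parameter.

Let $\mathcal K=\{R:\|X'R\|_{\rm op}\le\lambda\}$, with the number of columns clear from the context. By convex duality, the residual $\widehat R=Y-X\widehat B$ is the projection of $Y$ on $\mathcal K$, and $X'\widehat R/\lambda$ is a subgradient of the nuclear norm at $\widehat B$. Moreover,
$$\operatorname{dist}^2(Y,\mathcal K)=\max_{\tilde B}\{2\langle X\tilde B,Y\rangle-\|X\tilde B\|^2-2\lambda\|\tilde B\|_*\}. \tag{7}$$

**Lemma 1** *Fix a $k\times r$ matrix $Y_1$ and $0<\tau\le1+\delta/2$. Each of the following is very likely:*

*(a) the event $\mathcal A=\{\|XE_2\|_{\rm op}\le(1+\delta/4)\lambda_0\}$;*

*(b) the estimate (2) computed from $(Y_1,\tau E_2)$ has rank at most $r$;*

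*(c) $\operatorname{dist}^2\{(Y_1,\tau E_2),\mathcal K\}\le\operatorname{dist}^2\{(Y_1,0),\mathcal K\}+5rm$.*

Proof. Let $z_0\in R$, $z_1\in R^k$ and $z_2\in R^m$ be standard normal, independent of each other and of $E_2$. As in Gordon (1985), compare the processes
$$\langle Xu,E_2v\rangle+\|Xu\|z_0\qquad\text{and}\qquad\langle Xu,z_1\rangle+\|Xu\|\langle z_2,v\rangle,$$
indexed by unit vectors $u,v$. They have equal variances, and the first has larger covariances. Slepian's and Jensen's inequalities give
$$\mathbb E\|XE_2\|_{\rm op}\le\mathbb E\sup_u\{\langle Xu,z_1\rangle+\|Xu\|\|z_2\|\}.$$
Since $\sum_i(1-w_0a_i)u_i^2+w_0\|Xu\|^2=1$, where $u_i$ here denotes a coordinate of $u$, the squared supremum is at most $\sum_ia_iz_{1i}^2/(1-w_0a_i)+\|z_2\|^2/w_0$. Thus $\mathbb E\|XE_2\|_{\rm op}\le\lambda_0$.

The same bound holds for $\mathbb E\|X\phi(E_2)\|_{\rm op}$ whenever $\phi$ is an odd 1-Lipschitz map of the space of $k\times m$ matrices into itself. This follows from a standard martingale comparison; see Hargé (2004) for the case of gradient maps. Realize $E_2$ as the value at time 1 of a Brownian motion $\beta$. Then $\phi(E_2)=\int_0^1\Phi_t\,d\beta_t$ with $\|\Phi_t\|_{\rm op}\le1$. Add $\int_0^1(I-\Phi_t\Phi_t')^{1/2}d\tilde\beta_t$, where $\tilde\beta$ is an independent Brownian motion. The sum is standard normal, and the added term has mean zero given $\beta$, so Jensen's inequality applies.

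By Gaussian concentration and $\lambda_0^2\ge ma_1$, it is therefore very likely that
$$\|X\phi(E_2)\|_{\rm op}\le(1+\delta/4)\lambda_0<\lambda/\tau. \tag{8}$$
The identity map gives (a).

For (b), let $\tau\phi(E_2)$ be the last $m$ columns of the residual $\widehat R$. This $\phi$ is 1-Lipschitz. It is odd because $\mathcal K$ is invariant under a sign change of those columns. By (8), $X\widehat R$ has at most $r$ singular values equal to $\lambda$. A subgradient at $\widehat B$ has at least $\operatorname{rank}(\widehat B)$ unit singular values, which proves (b).

For (c), let $(R_1,0)$ be the projection of $(Y_1,0)$ on $\mathcal K$, and let $\Pi$ project on the column space of $X^2R_1$. Put $R_2=\tau(I-\Pi)E_2$. Then $(XR_1)'XR_2=0$, so (8) implies $(R_1,R_2)\in\mathcal K$. The extra squared distance is $\tau^2\|\Pi E_2\|^2$, which is very likely at most $5rm$. ▮

The loss will be recovered by differentiating
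$$\Lambda(s,\tau)=\max_{\tilde B}\left\{2\langle X(\tilde B-B),(E_1,\tau E_2)\rangle-s\|X(\tilde B-B)\|^2-2\lambda\|\tilde B\|_*\right\} \tag{9}$$
in $s$. The maximizer is $s^{-1}$ times the estimate computed from $(s\Theta+E_1,\tau E_2)$. By (7),
$$\Lambda(s,\tau)=s^{-1}\operatorname{dist}^2\{(s\Theta+E_1,\tau E_2),\mathcal K\}-s\|\Theta\|^2-2\langle\Theta,E_1\rangle. \tag{10}$$

For $r\times r$ matrices $P$, $Q\succeq0$ and $N\succeq0$, write $T=P'P+Q$ and $\Omega=\lambda^2I+N$. For $A\in R^{k\times r}$ and $W\in R^{m\times r}$, define
$$Z(A,W)=\|XAP'-\Theta\|^2+\operatorname{tr}(XAQA'X)+\operatorname{tr}(W\Omega W'),$$
$$J(A,W)=2\langle XAP'-\Theta,E_1\rangle+2\langle XA,E_2W\rangle-\|A\|^2-Z(A,W).$$
Let $U_\epsilon(P,Q,N)=\max_{A,W}(J-\epsilon Z)$. For any function $U$ of $(P,Q,N)$, put
$$\mathcal M[U]=\sup_{P,\,Q\succeq0}\ \inf_{N\succeq0}\left\{U(P,Q,N)+\operatorname{tr}(NQ)-\lambda^2\|P\|^2\right\}.$$
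The next lemma reduces (9) exactly to a problem in $r\times r$ matrices.

**Lemma 2** *Let $|\epsilon|\le\delta/4$ and $\tau_\epsilon=(1+\epsilon)^{-1/2}$. On $\mathcal A$, $\mathcal M[U_\epsilon]$ equals the maximum in (9) at $(s,\tau)=(1+\epsilon,\tau_\epsilon)$, restricted to matrices of rank at most $r$.*

Proof. For such matrices, $2\lambda\|\tilde B\|_*$ is the minimum of $\|A\|^2+\lambda^2(\|P\|^2+\|W\|^2)$ over all factorizations $\tilde B=(AP',AW')$ (Srebro, Rennie and Jaakkola, 2005). Also,
$$\|X(\tilde B-B)\|^2=\|XAP'-\Theta\|^2+\min_{Q\succeq W'W}\operatorname{tr}(XAQA'X).$$
Substitute both expressions in (9) and hold $(P,Q)$ fixed. What remains is the maximization of a quadratic in $(A,W)$ over the convex set $W'W\preceq Q$. Its quadratic part is at most
$$-\|A\|^2+2\tau_\epsilon\langle A,XE_2W\rangle-\lambda^2\|W\|^2.$$
This is negative definite on $\mathcal A$, because $\tau_\epsilon\le1+\delta/4$.

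The solution is thus unique and there is no duality gap, even for singular $Q$ (Rockafellar, 1970, Theorem 30.4). Add the term $\operatorname{tr}\{N(Q-W'W)\}$ and replace $W$ by $W/\tau_\epsilon$. The inner objective becomes $J-\epsilon Z+\operatorname{tr}(NQ)-\lambda^2\|P\|^2$, as required. ▮

We next need a matrix version of the equation of Silverstein and Bai (1995), stated in the extremal form familiar from Lehner (1999). Given $r\times r$ matrices $H_i$ and a $k\times r$ matrix $F$ with rows $f_i'$, write $HF$ for the matrix with rows $(H_if_i)'$.

**Lemma 3** *Let $0\prec H_i\preceq a_iI$ and $\Omega\succeq\lambda^2I$ be nonrandom. Among the matrices $C$ satisfying*
$$0\prec C\prec H_i^{-1}\ \text{ for all } i,\qquad mC^{-1}+\sum_i(H_i^{-1}-C)^{-1}\preceq\Omega, \tag{11}$$
*there is a least one, $C_*$. Put $D_i=(C_*^{-1}-H_i)^{-1}$.*

*(a) The matrices $\Omega^{1/2}D_i\Omega^{1/2}/m$ are $O(1)$. They are $O(1)$-Lipschitz functions of the matrices $\lambda^2a_j^{-1}\Omega^{-1/2}H_j\Omega^{-1/2}$, with distance measured by the maximum over $j$.*

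*(b) For nonrandom $F$ and $\eta>0$, the quantity*
$$\mathcal S(F)=\max_W\{2\langle F,E_2W\rangle+\langle E_2W,H(E_2W)\rangle-\operatorname{tr}(W\Omega W')\}$$
*is very likely finite, with $|\mathcal S(F)-\sum_if_i'D_if_i|\le\eta\,\mathcal S(F)$.*

The proof is in the Appendix. We apply the lemma with $H_i=(a_i^{-1}I+T)^{-1}$ and define the nonrandom function
$$U_*(P,Q,N)=\sum_i\operatorname{tr}\{(H_i^{-1}-C_*)^{-1}P'(\theta_i\theta_i'+I)P\}-\|\Theta\|^2.$$

**Lemma 4** $\mathcal M[U_*]=\psi(1)$.

Proof. For $0\prec C\prec a_1^{-1}I+T$, write $M_i=(H_i^{-1}-C)^{-1}$ and $N(C)=mC^{-1}+\sum_iM_i-\lambda^2I$. Each $M_i$ increases with $C$. Hence the sum defining $U_*$ is the minimum of the corresponding sum over all $C$ with $N(C)\preceq N$.

Semidefinite duality gives
$$\inf\{\operatorname{tr}(NQ):N\succeq0,\ N\succeq N(C)\}=\max_{0\preceq\tilde Q\preceq Q}\operatorname{tr}\{N(C)\tilde Q\}.$$
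The resulting objective is convex in $C$ and linear in $\tilde Q$, and $\tilde Q$ ranges over a compact set. The minimax theorem therefore yields
$$\inf_{N\succeq0}\{U_*+\operatorname{tr}(NQ)\}=\max_{0\preceq\tilde Q\preceq Q}\inf_C\Big[\sum_i\operatorname{tr}\{M_iP'(\theta_i\theta_i'+I)P\}+\operatorname{tr}\{N(C)\tilde Q\}\Big]-\|\Theta\|^2.$$
At $\tilde Q=Q$ the bracket equals $G_1(P,T,C)+\lambda^2\|P\|^2$, so $\mathcal M[U_*]\ge\psi(1)$.

For any other $\tilde Q$, lower $T$ to $P'P+\tilde Q$. This increases each $M_i$ and shrinks the range of $C$, so it can only increase the infimum. The reverse inequality follows. ▮

The signal may be far larger than $\sqrt m$, so the error in replacing $U_0$ by $U_*$ has to be measured against the loss. The parameter $\epsilon$ serves this purpose.

**Lemma 5** *Under the conditions of Theorem 1, fix $0<\epsilon\le\delta/4$. With probability tending to one,*
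$$U_\epsilon-\epsilon m\le U_*\le U_{-\epsilon}+\epsilon m\qquad\text{for all }(P,Q,N).$$

Proof. We work on $\mathcal A$. Let $e_i'$ and $y_i'$ be the rows of $E_1$ and of $Y_1=\Theta+E_1$. Put
$$F=H(Y_1P),\qquad K_i=PH_iP',\qquad \ell_0=\|FP'-\Theta\|^2=\sum_i\|K_iy_i-\theta_i\|^2.$$
Note that $0\preceq K_i\preceq I$.

For given $W$, the function $J$ is maximized at $XA=F+H(E_2W)$. Thus
$$U_0=\sum_iy_i'K_iy_i+\mathcal S-\|\Theta\|^2-2\langle\Theta,E_1\rangle,\qquad\mathcal S=\mathcal S(F).$$
Since $(H_i^{-1}-C_*)^{-1}=H_i+H_iD_iH_i$, we have $U_0-U_*=\zeta+\mathcal S-\mathcal S_*$, where
$$\zeta=\sum_i(e_i'K_ie_i-\operatorname{tr}K_i)-2\sum_ie_i'(I-K_i)\theta_i,\qquad\mathcal S_*=\mathbb E\sum_if_i'D_if_i.$$

*Bounded parameters.* The quantities $\zeta,\ell_0,\mathcal S,\mathcal S_*$ are unchanged under $(P,Q,N)\mapsto(PO,O'QO,O'NO)$ with $O$ orthogonal. We may therefore take $T=\operatorname{diag}(t_j)$. Write $P=\tilde PT^{1/2}$ and $\Gamma=\lambda\Omega^{-1/2}$, where $\tilde P$ and $\Gamma$ are contractions. Let $\omega_i$ be the diagonal matrix with entries $\arctan\sqrt{a_it_j}$. Then
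$$\begin{aligned}K_i&=\tilde P\sin^2(\omega_i)\tilde P',\\ \lambda^2a_i^{-1}\Omega^{-1/2}H_i\Omega^{-1/2}&=\Gamma\cos^2(\omega_i)\Gamma,\\ \Omega^{-1/2}f_i&=\lambda^{-1}\sqrt{a_i}\,\Gamma\cos(\omega_i)\sin(\omega_i)\tilde P'y_i.\end{aligned} \tag{12}$$

*One parameter value.* We claim that, for fixed $\eta>0$, it is very likely that
$$|\zeta|\le\eta(\ell_0+m),\qquad|\mathcal S-\mathcal S_*|\le\eta(\mathcal S+m). \tag{13}$$
We have $\mathbb E\ell_0=\sum_i\{\|(I-K_i)\theta_i\|^2+\operatorname{tr}K_i^2\}$. The usual tail bounds for Gaussian linear and quadratic forms give $|\zeta|=O(\sqrt{x\,\mathbb E\ell_0}+x)$ with probability at least $1-4e^{-x}$. Because $\sqrt{\ell_0}$ is 1-Lipschitz in $E_1$, it is very likely that $\mathbb E\ell_0\le2\ell_0+m$. Taking $x$ to be a small multiple of $m$ proves the first claim.

By (4), (12) and Lemma 3(a), $(\sum_if_i'D_if_i)^{1/2}$ is $O(1)$-Lipschitz in $E_1$. It is thus very likely within any fixed multiple of $\sqrt m$ of $\sqrt{\mathcal S_*}$. Lemma 3(b), applied conditionally on $E_1$, now gives the second claim.

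*All parameter values.* Let $b=\|\Theta\|^2+k+m$. It is very likely that $\|E_1\|^2=O(b)$. On this event and $\mathcal A$, (12) and Lemma 3(a) show that $\zeta,\ell_0,\mathcal S,\mathcal S_*$ are $O(b)$-Lipschitz in $(\tilde P,\Gamma,\omega_1,\dots,\omega_k)$ for the maximum norm.

The curve $t\mapsto(\arctan\sqrt{a_it})_{i\le k}$ is monotone in each coordinate, so its length is at most $k\pi/2$. The parameter set therefore has a $1/b$-net whose cardinality has logarithm $O(\log b)=o(m)$. By a union bound, with probability tending to one, (13) holds for all parameter values up to an additive $O(1)$.

*Absorbing the error.* Let $(\widehat A,\widehat W)$ maximize $J$, and write $\widehat Z=Z(\widehat A,\widehat W)$. The first order condition for $\widehat W$ gives $\mathcal S\le\operatorname{tr}(\widehat W\Omega\widehat W')\le\widehat Z$. Since $H_iP'PH_i\preceq a_iI$,
$$\ell_0\le2\|X\widehat AP'-\Theta\|^2+2\|XE_2\widehat W\|^2\le2\widehat Z.$$
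Taking $\eta=\epsilon/6$, we obtain for large $m$
$$|U_0-U_*|\le\epsilon\widehat Z/2+\epsilon m. \tag{14}$$

Evaluating at $(\widehat A,\widehat W)$ gives $U_{-\epsilon}\ge U_0+\epsilon\widehat Z$. For the other direction, let $\nu$ be the value of the quadratic form $\operatorname{tr}(XATA'X)+\operatorname{tr}(W\Omega W')$ at $(A-\widehat A,W-\widehat W)$. On $\mathcal A$ we have $\|XE_2\|_{\rm op}^2\le(1-\delta/4)\lambda^2$, and hence $J(A,W)\le U_0-\epsilon\nu$. Also $\widehat Z\le2Z(A,W)+2\nu$. It follows that $U_\epsilon\le U_0-\epsilon\widehat Z/2$. Combining these two bounds with (14) proves the lemma. ▮

Proof of Theorem 1. Lemmas 1(b), 2, 4 and 5 show that, with probability tending to one,
$$\Lambda(1+\epsilon,\tau_\epsilon)-\epsilon m\le\psi(1)\le\Lambda(1-\epsilon,\tau_{-\epsilon})+\epsilon m.$$
The function $\tau\mapsto\Lambda(s,\tau)$ is convex and even. For fixed $s\ge1/2$, (10) and Lemma 1(c) show that it very likely increases by only $O(m)$ on $[0,1+\delta/2]$. It is then $O(m)$-Lipschitz on $[0,1+\delta/4]$. So we may replace $\tau_{\pm\epsilon}$ by 1 at a cost of $O(\epsilon m)$. Write $\Lambda(s)=\Lambda(s,1)$.

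Now replace $\Theta$ by $s\Theta$. By (10), this changes $\Lambda(t)$ into $s\Lambda(st)$. It changes $\psi(1)$ into $s\psi(s)$, as is seen by substituting $(\sqrt sP,sT)$ for $(P,T)$. Thus, for each fixed $s$ near 1, with probability tending to one,
$$\Lambda(s+s\epsilon)-O(\epsilon m)\le\psi(s)\le\Lambda(s-s\epsilon)+O(\epsilon m). \tag{15}$$

Let $\widehat\Delta=X(\widehat B-B)$ and $\ell=\|\widehat\Delta\|^2$. At $s=\tau=1$, the objective in (9) is at most $\Lambda(1)-\|\Delta-\widehat\Delta\|^2$, where $\Delta=X(\tilde B-B)$, with equality at $\widehat B$. Subtracting $(s-1)\|\Delta\|^2$ and maximizing gives
$$-(s-1)\ell\le\Lambda(s)-\Lambda(1)\le-(s-1)\ell/s. \tag{16}$$
Fix a small $h>0$ and take $\epsilon=h^2$. By (15) and (16), with probability tending to one,
$$\psi(s)=\Lambda(1)-(s-1)\ell+O\{h^2(\ell+m)\},\qquad s\in\{1-h,1,1+h\}.$$
Every subgradient of $\psi$ at 1 lies between the two difference quotients, so $\rho=\ell+O\{h(\ell+m)\}$. Since $h$ is arbitrary, $\ell=\rho+o_p(\rho+m)$.

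The variable $\sqrt\ell$ is 1-Lipschitz in $E$, so its variance is at most one. This gives the statement about the risk.

Finally, Lemma 1(a) with $q$ columns in place of $m$ shows that $\|XE\|_{\rm op}\le(1+\delta/2)\lambda_0$ with probability tending to one. If $\widehat B\ne0$, then $\lambda=\|X\widehat R\|_{\rm op}\le\|XE\|_{\rm op}+\sqrt{a_1\ell}$. Hence $\ell\ge\min(\|\Theta\|^2,\delta^2m/4)$ with probability tending to one, and the statements about the ratios follow. ▮

## 5 Few Responses

Theorem 1 needs $q$ to dominate a logarithm. For smaller $q$ we compare (2) with the multivariate ridge regression of Brown and Zidek (1980). For a $q\times q$ matrix $S\succeq0$ with eigenvalues $t_j$ and orthonormal eigenvectors $v_j$, define
$$\widehat B_Sv_j=(X'X+t_j^{-1}I)^{-1}X'Yv_j,$$
with $\widehat B_Sv_j=0$ if $t_j=0$.

It is known that $\widehat B=\widehat B_{\widehat S}$ for the random matrix $\widehat S=(\widehat B'\widehat B)^{1/2}/\lambda$ (Yuan et al., 2007; Argyriou, Evgeniou and Pontil, 2008). Yuan et al. derived their GCV criterion by treating the ridge matrix as fixed. The next result bounds the change in the fit when it is actually fixed.

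Let the rows of $E$ be independent $\mathcal N(0,\Sigma)$, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. Write $\mu_i=B'X'u_i$ and consider the convex criterion
$$\sum_{i=1}^k\operatorname{tr}\{(I+a_iS)^{-1}(\mu_i\mu_i'+\Sigma)\}+\lambda^2\operatorname{tr}S. \tag{17}$$

**Theorem 2** *(a) For any $X$, $B$ and $\lambda>0$, if $S$ minimizes (17) over $S\succeq0$, then*
$$\mathbb E\|X(\widehat B-\widehat B_S)\|^2\le\sigma^2q(q+1)/2.$$

*(b) Suppose that $\Sigma=\sigma^2I$, $\operatorname{rank}(B)\le r<q$ and $\lambda\ge\lambda_0$. If $S$ minimizes (17) among the matrices $V_0S_1V_0'$ with $S_1\succeq0$, then*
$$\mathbb E\|X(\widehat B-\widehat B_S)\|^2\le\sigma^2\{r(r+1)/2+r(q-r)+1/2\}.$$

Proof. Define
$$f(S,Y)=\max_R\left[2\langle R,Y\rangle-\|R\|^2-\operatorname{tr}\{S(R'XX'R-\lambda^2I)\}\right].$$
This function is jointly convex, being a maximum of linear functions. The maximizer solves $R+XX'RS=Y$, so it is $R_S=Y-X\widehat B_S$, and $f=\langle Y,R_S\rangle+\lambda^2\operatorname{tr}S$. Thus $\mathbb Ef$ equals (17) up to a constant.

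Put $g(Y)=\|Y\|^2-\operatorname{dist}^2(Y,\mathcal K)$. Evaluating the strongly concave objective at $\widehat R\in\mathcal K$ gives
$$\|R_S-\widehat R\|^2\le f(S,Y)-g(Y). \tag{18}$$
The subgradient condition gives $X'\widehat R\widehat S=\widehat B$ and $\widehat S(\widehat R'XX'\widehat R-\lambda^2I)=0$. Therefore $f(\widehat S,Y)=g(Y)$.

Let $d=q(q+1)/2$. For $0<\eta<\lambda^2$ and $0\le t\le1$, set
$$u(t,S,y)=\mathbb Ef(S,y+\sqrt{1-t}\,E)-\eta\log\det S,\qquad v(t,y)=\min_{S\succ0}u(t,S,y).$$
The minimizer is unique, and it is smooth in $(t,y)$ by the implicit function theorem. Hence $v_t=u_t$ and $v_{yy}=u_{yy}-u_{yS}u_{SS}^{-1}u_{Sy}$.

The subtracted matrix has rank at most $d$. By joint convexity it lies between $0$ and $u_{yy}\preceq2I$. Let $\bar\Sigma\preceq\sigma^2I$ be the covariance of the vectorized errors. Since $u_t+\frac12\operatorname{tr}(\bar\Sigma u_{yy})=0$, and $v_t$ and $v_{yy}$ are bounded,
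$$\frac{d}{dt}\mathbb Ev(t,XB+\sqrt tE)=\mathbb E\{v_t+\tfrac12\operatorname{tr}(\bar\Sigma v_{yy})\}\ge-d\sigma^2.$$
At the endpoints,
$$v(0,XB)\ge(1-\eta/\lambda^2)\min_S\mathbb Ef(S,Y),\qquad v(1,Y)\le g(Y)+q\eta(\lambda^2-\log\eta).$$
The first bound uses $\log\det S\le\operatorname{tr}S\le f/\lambda^2$, and the second uses $S=\widehat S+\eta I$. Letting $\eta\to0$ gives $\min_S\mathbb Ef\le\mathbb Eg+d\sigma^2$. With (18), this proves (a).

For (b), use the coordinates of Section 4, with $Y_1=\Theta+E_1$ and $\Pi$ as in the proof of Lemma 1(c). Let $\mathcal L=\{R_2:\Pi R_2=0\}$. The orthogonality argument given there shows that
$$\operatorname{dist}^2(Y,\mathcal K)\le\operatorname{dist}^2(Y_1,\mathcal K)+\|\Pi E_2\|^2+\operatorname{dist}^2\{(I-\Pi)E_2,\mathcal K\cap\mathcal L\}. \tag{19}$$
The middle term has mean at most $rm$.

Given $Y_1$, the matrix $(I-\Pi)E_2$ is standard normal on $\mathcal L$, and $\|X(I-\Pi)E_2\|_{\rm op}$ has mean at most $\lambda$. The median of a convex function of a Gaussian vector does not exceed its mean (Kwapień, 1994). So $\mathcal K\cap\mathcal L$ has Gaussian measure at least $1/2$ in $\mathcal L$. By Gaussian isoperimetry, the last term of (19) has mean at most $\mathbb E\{\max(z_0,0)^2\}=1/2$.

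Finally, $f(S,Y)=f(S_1,Y_1)+\|E_2\|^2$. Combine (18) and (19) with the bound $\mathbb E\{f(S_1,Y_1)-g(Y_1)\}\le r(r+1)/2$ from the proof of (a). ▮

The risk of $\widehat B_S$ is explicit:
$$\sum_i\left[\|(I+a_iS)^{-1}\mu_i\|^2+\operatorname{tr}\{\Sigma\,a_i^2S^2(I+a_iS)^{-2}\}\right].$$
By the triangle inequality, it is equivalent to the risk of $\widehat B$ whenever it is much larger than the relevant bound in Theorem 2.

The constant in (a) cannot be lowered. Take $X=I_q$, $\Sigma=\sigma^2I$, $B=bI$ and $\lambda=b-\sqrt b$. As $b\to\infty$, the orthogonal polar factor of $Y$ is $I+(E-E')/(2b)+O_p(b^{-2})$. Hence $\widehat B=\sqrt bI+(E+E')/2+o_p(1)$, whereas $\widehat B_S=\sqrt bI+o_p(1)$. The limiting difference has mean square $\sigma^2q(q+1)/2$.

Courtade (2026, Corollary 4) shows that the expected squared distance from a standard normal vector is subadditive under intersections of symmetric closed convex sets. Applied to $\mathcal K\cap\mathcal L$, this extends (b) to every $\lambda>0$. The term $\sigma^2/2$ is then replaced by the risk of (2) on $m$ responses of pure noise.

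## 6 Nonparametric Factor Model

Yuan et al. (2007) also considered regression functions that are linear combinations of $r$ unknown smooth factors. They fitted these by (2), with $X$ a truncated power basis having many knots. Such designs are badly conditioned, so bounds involving $\kappa$ are of little use.

Our results apply with any number and placement of knots. If $\mathbb EY$ has rank at most $r$, its projection on the column space of $X$ is $XB$ for some $B$ of rank at most $r$. Moreover,
$$\|X\widehat B-\mathbb EY\|^2=\|X(\widehat B-B)\|^2+\|XB-\mathbb EY\|^2.$$
The second term is nonrandom. The first is covered by Theorems 1 and 2 under their stated conditions.

Theorem 2(a) also extends to an additive model with basis matrices $X_1,\dots,X_L$ and penalty $\sum_j\lambda_j\|B_j\|_*$, where each $\lambda_j>0$. The set $\mathcal K$ becomes an intersection of $L$ sets, each with its own multiplier $S_j$. The ridge residual solves $R+\sum_jX_jX_j'RS_j=Y$. The proof is otherwise unchanged, with $d=Lq(q+1)/2$. The additive fit is therefore within $\sigma^2Lq(q+1)/2$, in expected squared distance, of a nonrandom linear smoother.

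## 7 Discussion

We have expressed the risk of nuclear norm regression through the eigenvalues of the design and the coordinates of the signal along its principal components. With few responses, the estimate is close to a fixed ridge regression. With many responses, the estimated loadings also align with the noise, and the matrix $C$ in (5) accounts for this effect. Both formulas depend on the unknown $B$, so they describe the estimate and are not tuning rules.

Theorem 1 does not cover growing rank, correlated errors, or penalties below $(1+\delta)\lambda_0$. Below the noise level, the concavity used in Lemma 2 can fail and the estimate can have large rank. Both theorems concern prediction at the observed design points. An exact formula for prediction at new design points remains to be found.

## Appendix – Proof of Lemma 3

Replace $H_i$, $C$, $F$ and $W$ by $\Omega^{-1/2}H_i\Omega^{-1/2}$, $\Omega^{1/2}C\Omega^{1/2}$, $F\Omega^{-1/2}$ and $W\Omega^{1/2}$. We may then assume that $\Omega=I$ and $\|H_i\|_{\rm op}\le a_i/\lambda^2$. By (4),
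$$m\|H_i\|_{\rm op}\le1,\qquad\sum_i\|H_i\|_{\rm op}\le1. \tag{20}$$

*The fixed point.* For the moment allow complex $H_i$ with $\|H_i\|_{\rm op}\le xa_i/\lambda_0^2$, where $x=1/(1+\delta)$. Put $\gamma=w_0\lambda_0^2$ and
$$M_i(C)=(I-H_iC)^{-1}H_i,\qquad\mathcal T(C)=m\Big\{I-\sum_iM_i(C)\Big\}^{-1}.$$
On the ball $\|C\|_{\rm op}\le\gamma$ we have $\|H_iC\|_{\rm op}\le x$ and $\|M_i(C)\|_{\rm op}\le xb_i$, where $b_i=a_i/\{\lambda_0^2(1-w_0a_i)\}$. Equation (3) and its first order condition give
$$\sum_ib_i=1-m/\gamma,\qquad\sum_ib_i^2=m/\gamma^2.$$
The first identity shows that $\mathcal T$ maps the ball into itself. Moreover,
$$\mathcal T(C)-\mathcal T(\tilde C)=m^{-1}\mathcal T(C)\Big\{\sum_iM_i(C)(C-\tilde C)M_i(\tilde C)\Big\}\mathcal T(\tilde C).$$
By the second identity, $\mathcal T$ is therefore a contraction with constant $x^2$.

Its fixed point $C_*$ is holomorphic in $(H_i)$, with norm at most $m/(1-x)$. Likewise $D_i=(I-C_*H_i)^{-1}C_*$ is holomorphic, with norm at most $m/(1-x)^2$. The matrices in the lemma satisfy the stronger bound $\|H_i\|_{\rm op}\le x^2a_i/\lambda_0^2$, so Cauchy's estimate proves (a).

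For real positive definite $H_i$, the iterates of $\mathcal T$ started at zero are positive definite, and $C_*$ satisfies (11) with equality in its second condition. If $C$ satisfies (11) and $0\preceq\tilde C\preceq C$, then $I-\sum_iM_i(\tilde C)\succeq mC^{-1}$, and so $\mathcal T(\tilde C)\preceq C$. Iterating from zero gives $C_*\preceq C$. Thus $C_*$ is the least solution.

Now replace $H_i$ by $zH_i$, and let $C_l$ and $D_{il}$ be the coefficients of $z^l$ in $C_*$ and $D_i$. By Cauchy's estimate their norms are $O\{m(1+\delta)^{-l}\}$. The fixed point equations give $C_0=mI$ and
$$D_{il}=C_l+\sum_{j<l}C_jH_iD_{i,l-1-j},\qquad C_{l+1}=\sum_iH_iD_{il}. \tag{21}$$

*Moments.* In this step and the next, constants may also depend on $l$. Let $\xi_i'$ be the rows of $E_2$. Put $\Xi_i=\xi_i\otimes I_r$ and $\mathcal Z=\sum_i\Xi_iH_i\Xi_i'$. Then $\|\mathcal Z\|_{\rm op}\le\|XE_2\|_{\rm op}^2/\lambda^2$. This norm has bounded moments of every order, and on $\mathcal A$ it is at most $1-\delta/4$.

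By homogeneity, assume $\|F\|=1$. With $\chi=\sum_i\Xi_if_i$, we have on $\mathcal A$
$$\mathcal S(F)=\chi'(I-\mathcal Z)^{-1}\chi=\sum_{l\ge0}\mathcal S_l,\qquad\mathcal S_l=\chi'\mathcal Z^l\chi.$$
Let $\operatorname{tr}_m$ denote the sum of the $m$ diagonal $r\times r$ blocks. Put $\bar C_l=\mathbb E\operatorname{tr}_m\mathcal Z^l$ and $\bar D_{il}=\mathbb E\,\Xi_i'\mathcal Z^l\Xi_i$. Changing the sign of one $\xi_i$ leaves $\mathcal Z$ unchanged, so
$$\mathbb E\mathcal S_l=\sum_if_i'\bar D_{il}f_i.$$
Also $\bar C_0=mI$ and $\bar C_{l+1}=\sum_iH_i\bar D_{il}$, exactly.

With $\mathcal Z_i=\mathcal Z-\Xi_iH_i\Xi_i'$, a telescoping sum gives
$$\Xi_i'\mathcal Z^l\Xi_i=\Xi_i'\mathcal Z_i^l\Xi_i+\sum_{j<l}(\Xi_i'\mathcal Z_i^j\Xi_i)H_i(\Xi_i'\mathcal Z^{l-1-j}\Xi_i). \tag{22}$$
We have $\Xi_i'\mathcal Z_i^j\Xi_i=\bar C_j+O(\sqrt m)$ in $L^2$, by the following three estimates.

(i) Given $\mathcal Z_i$, its mean is $\operatorname{tr}_m\mathcal Z_i^j$, and each entry has variance at most $2m\|\mathcal Z_i\|_{\rm op}^{2j}$.

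(ii) The matrix $\mathcal Z^j-\mathcal Z_i^j$ has rank at most $jr$ and norm at most $2\|\mathcal Z\|_{\rm op}^j$. The two block traces thus differ by $O(1)$ in $L^2$.

(iii) Each entry of $\operatorname{tr}_m\mathcal Z^j$ has a gradient in $E_2$ of squared norm $O(m\max_i\|H_i\|_{\rm op}\|\mathcal Z\|_{\rm op}^{2j-1})$. By (20) and the Gaussian Poincaré inequality, its variance is $O(1)$.

By (20), each factor $H_i\Xi_i'\mathcal Z^{l-1-j}\Xi_i$ in (22) is $O(1)$ in $L^2$. Taking expectations shows that $\bar C_l$ and $\bar D_{il}$ satisfy the first equation of (21) up to $O(\sqrt m)$. Induction on $l$, using (20), gives $\bar D_{il}=D_{il}+O(\sqrt m)$ uniformly in $i$. Hence
$$\mathbb E\mathcal S_l=\sum_if_i'D_{il}f_i+O(\sqrt m).$$

*Concentration.* The set $\mathcal A\cap\{\|\chi\|\le2\sqrt m\}$ is convex and very likely. On it, $\mathcal S_l$ takes values in $[0,4m]$ and, by (20), is $O(\sqrt m)$-Lipschitz in $E_2$. Extend it to the whole space with the same range and Lipschitz constant. By the Cauchy–Schwarz inequality, the means of $\mathcal S_l$ and of its extension differ by an exponentially small amount. Gaussian concentration now shows that, for fixed $l$ and $\eta'>0$, it is very likely that
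$$\Big|\mathcal S_l-\sum_if_i'D_{il}f_i\Big|\le\eta'm.$$
On the same set, the terms of both series are bounded by $O(m)$ times a fixed decreasing geometric sequence. Truncating at a large fixed $l$ and then choosing $\eta'$ small shows that $|\mathcal S(F)-\sum_if_i'D_if_i|\le\eta m/2$ is very likely. Since $\mathcal S(F)\ge\|\chi\|^2\ge m/2$ is also very likely, (b) follows. ▮
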